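# Sharp Sample Complexity of Smoothed Max-Norm Scalarization for Convex Lipschitz Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sample average approximation (SAA) of a stochastic multiobjective problem with $n\ge2$ objectives and $m$ variables, scalarized by a weighted max-norm with smoothing parameter $t\ge0$. The random objectives are convex, 1-Lipschitz and bounded by one on a compact convex subset of the Euclidean unit ball. We ask how many samples ensure, with probability $1-\delta$ and for all normalized weights at once, that optimal values are accurate to $\epsilon$ and that every $\epsilon$-optimal SAA solution is $2\epsilon$-optimal for the true scalarized problem. For $\epsilon\le10^{-4}$ and $\delta\le10^{-2}$, the worst-case answer is, up to absolute constants,
$$\frac m\epsilon+\frac{m}{(t+\epsilon)^2}+\frac{\sqrt{m\log(1+n/m)}+\log(n/\delta)}{\epsilon^2}.$$
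For this class of problems, this is the sharp form of the exponential convergence theorems of Fliege and Xu. It shows that smoothing has a statistical effect: the first two terms are of order $m/\epsilon^2$ for the max-norm and of order $m/\epsilon$ once $t\ge\sqrt\epsilon$.

**Keywords** Stochastic multiobjective optimization · Sample average approximation · Smoothing · Sample complexity · Chaining

## 1 Introduction

When the objectives of a multiobjective problem are expectations, it is common to replace them by sample averages and to solve a family of scalar problems indexed by a weight vector. One sample serves the whole family, and the decision maker chooses a weight after seeing the results. An error bound must therefore hold for all weights simultaneously.

Fliege and Xu [1] analysed this procedure for the weighted max-norm and for its log-sum-exp smoothing, now also known as smooth Tchebycheff scalarization [2]. Their main results [1, Theorems 4.1 and 5.2] bound the probability of an error of order $\epsilon$, in optimal values or in optimality of solutions, by $\hat c(t)e^{-\hat\beta(t)N}$ for all sufficiently large sample sizes $N$. The constants and the threshold for $N$ are not determined. In particular, the effect of the smoothing parameter $t$ is left open.

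Later work includes almost sure Hausdorff convergence of weakly efficient sets for strictly convex problems [3] and finite-sample bounds on stationarity residuals for smooth problems [4]. Súkeník and Lampert [5] transfer uniform convergence of the individual objectives to all Lipschitz scalarizations at once. For $n$ bounded Lipschitz objectives in $m$ variables, this route shows that
$$N=O\big((m+\log(n/\delta))/\epsilon^2\big)\tag{1}$$
samples suffice at confidence $1-\delta$, whatever the value of $t$.

More is known for a single convex Lipschitz objective. At constant confidence, Feldman [6] showed that SAA can need order $m/\epsilon+1/\epsilon^2$ samples, while uniform convergence can need order $m/\epsilon^2$. Carmon, Livni and Yehudayoff [7] proved that $O(m\epsilon^{-1}\log(1/\epsilon)+\epsilon^{-2})$ samples suffice for SAA. Their theorem covers one fixed weighted sum of objectives. It does not apply to the scalarizations of [1], which are nonlinear functions of several expectations.

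We determine the sample complexity of these scalarizations for convex, bounded, Lipschitz objectives (Assumption 2.1). This hypothesis is stronger than that of [1], which admits nonconvex Hölder functions with light tails. Without convexity, however, (1) cannot be improved for any $t$ (Remark 6.1). Under Assumption 2.1, our contributions are the following.

1. The failure probability is at most $2\exp(-2^{-15}N\epsilon^2)$ as soon as $N$ exceeds an absolute multiple of
$$\frac m\epsilon+\frac m{(t+\epsilon)^2}+\frac{\Gamma}{\epsilon^2},\qquad \Gamma:=\sqrt{m\log(1+n/m)}+\log(2n)\tag{2}$$
(Theorem 5.1). The resulting sample size never exceeds the order of (1). For $t\ge\sqrt\epsilon$ and $n\le m$, it is of order $m/\epsilon+(\sqrt n+\log(1/\delta))/\epsilon^2$.
2. For $n\ge2$ and small $\epsilon$ and $\delta$, every term is necessary, for all $m$ and $t$ and with no logarithmic gap (Theorem 6.1). The term $m/(t+\epsilon)^2$ is needed already for two objectives and one weight vector.
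3. The upper bound rests on an estimate for weighted sums of the *absolute* sampling errors of the objectives near the efficient set (Theorem 4.1). It is the absolute values that allow us to treat nonlinear scalarizations (Theorem 3.1).

Section 2 states the problem and the standard tools. Section 3 gives a deterministic stability result for the scalarized problems, and Sect. 4 bounds the sampling error that enters it. Section 5 combines the two. Section 6 constructs the matching examples, and Sect. 7 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^m$, and $a_+:=\max\{a,0\}$. The unit simplex of $\mathbb R^n$ is $\Lambda$, and $\mathbf 1:=(1,\dots,1)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For a vector $y$ of any length, let
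$$p(y,t):=t\log\sum_i e^{y_i/t}\quad(t>0),\qquad p(y,0):=\max_iy_i .$$
The function $p(\cdot,t)$ is convex, nondecreasing in each coordinate, and 1-Lipschitz for the max-norm. On $\mathbb R^n$ we have $0\le p(y,t)-p(y,0)\le t\log n$.

### 2.2 Problem Statement

Let $\xi$ be a random element of $\Xi$ with law $P$, and let $f:X\times\Xi\to\mathbb R^n$ be measurable in $\xi$. The following is assumed throughout, except in Remark 6.1.

**Assumption 2.1** The set $X\subseteq\mathbb B$ is nonempty, compact and convex. Each $f_i(\cdot,\xi)$ is convex and 1-Lipschitz on $X$, with values in $[-1,1]$.

Other radii, bounds and Lipschitz constants reduce to these by scaling. Given an independent sample $S=(\xi^1,\dots,\xi^N)$ from $P$, put
$$F(x):=\mathbb E[f(x,\xi)],\qquad \hat f^N(x):=\frac1N\sum_{j=1}^Nf(x,\xi^j).$$
For a weight $\omega\in(0,1]^n$, a reference point $u\in\mathbb R^n$ and $t\ge0$, let $\Phi(y):=p(\operatorname{diag}(\omega)(y-u),t)$. The true and the sampled scalar problems are
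$$v(\omega,t):=\min_{x\in X}\Phi(F(x)),\tag{3}$$
$$v^N(\omega,t):=\min_{x\in X}\Phi(\hat f^N(x)).\tag{4}$$
If $u$ lies below all values of $f$, these are the max-norm problems ($t=0$) and the smoothed problems ($t>0$) of [1]. Restricting the weights to $(0,1]^n$ fixes the scale, since $p(ay,at)=a\,p(y,t)$ for $a>0$.

The *excess* of a feasible point is its objective value minus the optimal value. A point is *$\epsilon$-optimal* if its excess is at most $\epsilon$. We consider two properties of the sample.

- **(P1)** $|v^N(\omega,t)-v(\omega,t)|\le\epsilon$ for every $\omega\in(0,1]^n$.
- **(P2)** For every $\omega\in(0,1]^n$, every $\epsilon$-optimal point of (4) is $2\epsilon$-optimal for (3).

Taking unions over $\omega$ in (P2) gives the inclusion of solution sets studied in [1]. Let $N^*(m,n,t,\epsilon,\delta)$ be the least $N_0$ such that (P1) and (P2) hold together with probability at least $1-\delta$ for all $N\ge N_0$, all problems satisfying Assumption 2.1, and all $u$.

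### 2.3 Standard Estimates

Define the sampling errors
$$\Delta_i(x):=|\hat f_i^N(x)-F_i(x)|,\qquad \eta:=\max_i\max_{x\in X}\Delta_i(x).$$
For $\psi:\Xi\to\mathbb R$, write $P\psi:=\int\psi\,dP$, $\|\psi\|_P:=(P\psi^2)^{1/2}$ and $\nu(\psi):=N^{-1}\sum_j\psi(\xi^j)-P\psi$. We use the following facts; see [8].

*Bernstein's inequality.* If $\psi$ is fixed and $|\psi|\le b$, then for $z>0$,
$$\mathrm{Prob}\big\{\nu(\psi)>\|\psi\|_P\sqrt{2z/N}+bz/N\big\}\le e^{-z}.$$

*Bounded differences.* Suppose that a function of $S$ changes by at most $2/N$ when one observation is replaced. Then it exceeds its mean by more than $a>0$ with probability at most $e^{-Na^2/2}$.

*Covering.* A Euclidean ball of radius $\rho$ in dimension $d$ has an $r$-net with at most $(1+2\rho/r)^d$ points.

*Uniform convergence.* Dudley's entropy integral gives $\mathbb E\max_x\Delta_i(x)\le C\sqrt{m/N}$ for each $i$. With bounded differences and a union bound, this yields
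$$\mathbb E\eta\le C\sqrt{(m+\log(2n))/N}.\tag{5}$$

## 3 Stability of the Smoothed Max-Norm Scalarization

In this section the sample is fixed.

### 3.1 Linear Scalarizations

For $\lambda\in\mathbb R^n_+$, let
$$G(\lambda,x):=\langle\lambda,F(x)\rangle-\min_X\langle\lambda,F\rangle ,$$
and define $G^N$ in the same way with $\hat f^N$ in place of $F$. Our basic quantity is
$$Z:=\max_{\lambda\in\Lambda,\ x\in X}\Big\{\langle\lambda,\Delta(x)\rangle-\tfrac1{32}G(\lambda,x)\Big\}\ge0.\tag{6}$$

**Lemma 3.1** *Let $\lambda\in\mathbb R^n_+$ satisfy $\sum_i\lambda_i\le1$, and let $x\in X$. Then*

(i) $\frac{31}{32}G(\lambda,x)\le G^N(\lambda,x)+2Z$;

(ii) $\langle\lambda,\Delta(x)\rangle\le3Z+\frac1{16}G^N(\lambda,x)$;

(iii) $-3Z\le\min_X\langle\lambda,\hat f^N\rangle-\min_X\langle\lambda,F\rangle\le Z$.

*Proof* By homogeneity in $\lambda$,
$$\langle\lambda,\Delta(x)\rangle\le Z+G(\lambda,x)/32.\tag{7}$$
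Let $x_\lambda$ minimize $\langle\lambda,F\rangle$. Then $G(\lambda,x)\le G^N(\lambda,x)+\langle\lambda,\Delta(x)+\Delta(x_\lambda)\rangle$, and (7) gives (i). In particular $G\le2G^N+4Z$, and inserting this into (7) gives (ii). For the upper bound in (iii), use (7) at $x_\lambda$. For the lower bound, use (ii) at a minimizer of $\langle\lambda,\hat f^N\rangle$. □

### 3.2 Smoothed Scalarizations

The next result shows that the uniform error $\eta$ only has to be small compared with $t$. It may be much larger than the required accuracy.

**Theorem 3.1** *Let $\omega\in(0,1]^n$, $u\in\mathbb R^n$ and $t\ge0$. Then*

(i) $-3Z\le v^N(\omega,t)-v(\omega,t)\le Z$.

(ii) *If $x$ has excess $\tau$ in (4), then its excess in (3) is at most $\tau+2\eta$. For $t>0$, it is also at most*
$$\tau+Z+e^{\eta/t}\Big(6Z+\frac\tau8+\frac{2\eta\tau}t\Big).\tag{8}$$

*Proof* Part (i). We may assume $t>0$, since the case $t=0$ follows by taking a limit. Let $\hat x$ solve (4) and put $\hat\lambda:=\nabla\Phi(\hat f^N(\hat x))$. Then $\hat\lambda_i=\omega_i\hat\pi_i$, where $\hat\pi\in\Lambda$ has entries proportional to $\exp(\omega_i(\hat f_i^N(\hat x)-u_i)/t)$. For $x\in X$ and $0<a\le1$, convexity of $\hat f^N$ and monotonicity of $\Phi$ give
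$$\Phi(\hat f^N(\hat x))\le\Phi\big(\hat f^N(\hat x+a(x-\hat x))\big)\le\Phi\big(\hat f^N(\hat x)+a(\hat f^N(x)-\hat f^N(\hat x))\big).$$
Differentiating at $a=0$ shows that $\hat x$ minimizes $\langle\hat\lambda,\hat f^N\rangle$. By the gradient inequality for $\Phi$ and Lemma 3.1(iii),
$$v\ge v^N+\min_X\langle\hat\lambda,F\rangle-\min_X\langle\hat\lambda,\hat f^N\rangle\ge v^N-Z.$$
Exchanging the roles of $F$ and $\hat f^N$ gives $v^N\ge v-3Z$.

Part (ii). The first bound holds because $\Phi$ is 1-Lipschitz for the max-norm. Let $t>0$, and define $\pi\in\Lambda$ like $\hat\pi$, with $x$ in place of $\hat x$. Then
$$\pi_i=\hat\pi_ie^{a_i},\qquad a_i:=\big[\omega_i(\hat f_i^N(x)-\hat f_i^N(\hat x))-\tau\big]/t .$$
The gradient inequality gives $0\le G^N(\hat\lambda,x)\le\tau$. Hence
$$\sum_i\hat\pi_i(e^{a_i}-1-a_i)=-\sum_i\hat\pi_ia_i=\frac{\tau-G^N(\hat\lambda,x)}t\le\frac\tau t ,$$
and the summands on the left are nonnegative. Since $2a\le e^a$ for all real $a$, we have $\pi_i\le2\hat\pi_i+2\hat\pi_i(e^{a_i}-1-a_i)$. Lemma 3.1(ii) now yields
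$$\sum_i\pi_i\omega_i\Delta_i(x)\le2\langle\hat\lambda,\Delta(x)\rangle+\frac{2\eta\tau}t\le6Z+\frac\tau8+\frac{2\eta\tau}t .$$
Using $\log z\le z-1$, and $e^a-1\le ae^a$ for $a\ge0$, we also obtain
$$\Phi(F(x))-\Phi(\hat f^N(x))\le t\log\sum_i\pi_ie^{\omega_i\Delta_i(x)/t}\le e^{\eta/t}\sum_i\pi_i\omega_i\Delta_i(x).$$
Finally, $\Phi(\hat f^N(x))=v^N+\tau\le v+Z+\tau$ by part (i). This proves (8). □

## 4 Sampling Error Near the Efficient Set

We now bound $\mathbb EZ$. The argument draws on several earlier ideas. The splitting of a convex loss into an affine minorant and a nonnegative remainder is taken from [7]. Conditioning on a few randomly drawn indices adapts the pinning argument of [9, 10]. We chain in expectation along a data-dependent choice, as in [11]. The recursion in Lemma 4.3 is inspired by Talagrand's treatment of ellipsoids [12] and by van Handel's contraction principle [13]. The steps we need are proved below.

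### 4.1 Reduction to a Random Objective

The maps $X\to[-1,1]^n$ with convex 1-Lipschitz components form a compact set in the uniform norm. Replacing $f(\cdot,\xi)$ by the first nearest element of a finite $r$-net of this set changes $Z$ by at most $3r$. As $r$ is arbitrary, we may assume in this section that $\Xi$ is finite and that each of its points has positive probability.

Choose a maximizer $(\bar\lambda,\bar x)$ in (6) as a function of $S$. Given $S$, draw an index $I$ with law $\bar\lambda$. The pair $W:=(S,I)$ takes finitely many values. Choose $\chi\in\{-1,1\}$, as a function of $W$, so that $\chi\,(\hat f_I^N(\bar x)-F_I(\bar x))=\Delta_I(\bar x)$. Put
$$\varphi:=\chi f_I(\bar x,\cdot)\in L^2(P),\qquad\gamma:=\mathbb E\,G(\bar\lambda,\bar x).$$
Then
$$\mathbb EZ=\mathbb E\,\nu(\varphi)-\gamma/32.\tag{9}$$
Here and below, $P$ integrates over the argument $\xi$, while $\mathbb E$ averages over $W$ and any auxiliary randomness.

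For $k\ge0$, define
$$R_k:=2^k\lceil\log(2n)\rceil,\qquad\theta_k:=6e^{-R_k/m},\qquad r_k:=s_k^{-1/2},$$
where $s_k$ is the least positive integer $s$ with $\binom{n+s}s>e^{R_k}$.

### 4.2 Affine Minorants

A *minorant* of $f_i$ is a function $\ell(x,\xi)=a(\xi)+\langle g(\xi),x\rangle$ with $\|g(\xi)\|\le1$ and $\ell\le f_i$ on $X\times\Xi$. Its linear part is the operator $A_\ell:\mathbb R^m\to L^2(P)$ given by $A_\ell x=\langle g(\cdot),x\rangle$. Let $\sigma_1(\ell)\ge\sigma_2(\ell)\ge\cdots$ be its singular values, continued by zeros. Then $\sum_j\sigma_j(\ell)^2=P\|g\|^2\le1$. Comparing $\sigma_{R_k}$ with the $\sigma_j$ for $R_k/2<j\le R_k$ gives
$$\sum_kR_k\,\sigma_{R_k}(\ell)^2\le2.\tag{10}$$

**Lemma 4.1** *For each $k\ge0$ there is a minorant $\ell_k$ of $f_I$, which is a function of $W$, such that $(I,\ell_k)$ takes at most $ne^{R_k}$ values and*
$$\mathbb EP\big[f_I(\bar x,\cdot)-\ell_k(\bar x,\cdot)\big]\le3(\gamma+r_k),\qquad\sum_kR_k\,\mathbb E\,\sigma_{R_k}(\ell_k)^2\le6.\tag{11}$$

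*Proof* Extend each $f_i(\cdot,\xi)$ to a convex 1-Lipschitz function on $\mathbb R^m$ by infimal convolution with the norm. Fix $\lambda\in\Lambda$ and a minimizer $x_\lambda$ of $\langle\lambda,F\rangle$ on $X$. The optimality condition and the subdifferential sum rule give subgradients $g_i(\xi)$ of $f_i(\cdot,\xi)$ at $x_\lambda$ with $\langle\sum_i\lambda_iPg_i,x-x_\lambda\rangle\ge0$ on $X$. The corresponding tangents $\ell_i^\lambda$ are minorants, and
$$\sum_i\lambda_iP\ell_i^\lambda(x,\cdot)\ge\min_X\langle\lambda,F\rangle\qquad(x\in X).\tag{12}$$
Put $\ell:=\ell_I^{\bar\lambda}$.

Fix $k$ and write $s=s_k$. Given $S$, draw $I_1,\dots,I_s$ with law $\bar\lambda$, independently of each other and of $I$. The martingale $z_j:=\mathbb E[\bar x\mid I_1,\dots,I_j]$ stays in $\mathbb B$ and has orthogonal increments. Hence there is a deterministic $j\in\{0,\dots,s-1\}$ with $\mathbb E\|z_{j+1}-z_j\|^2\le1/s$.

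Let $J$ be the vector of multiplicities of $I_1,\dots,I_j$, and put $T:=(J,I)$. Then $T$ takes at most $n\binom{n+s-1}{s-1}\le ne^{R_k}$ values. Given $S$, the probability of a sequence of indices does not depend on their order. Therefore
$$z:=\mathbb E[\bar x\mid J]=z_j,\qquad z^+:=\mathbb E[\bar x\mid T]=\mathbb E[\bar x\mid I_1,\dots,I_j,I].$$
The pair $(z,z^+)$ has the law of $(z_j,z_{j+1})$, so $\mathbb E\|z^+-z\|\le r_k$.

Draw $\ell'$ from the conditional law of $\ell$ given $T$, conditionally independently of everything else. It is a minorant of $f_I$, because $T$ contains $I$, and it has the same law as $\ell$. Since minorants are affine and 1-Lipschitz,
$$\mathbb EP\ell'(\bar x,\cdot)=\mathbb EP\ell(z^+,\cdot)\ge\mathbb EP\ell(z,\cdot)-r_k\ge\mathbb E\min_X\langle\bar\lambda,F\rangle-r_k .$$
The last step uses (12): given $(S,J)$, the point $z\in X$ is fixed and $I$ has law $\bar\lambda$. As $\mathbb EF_I(\bar x)=\mathbb E\langle\bar\lambda,F(\bar x)\rangle$, we obtain
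$$\mathbb EP[f_I(\bar x,\cdot)-\ell'(\bar x,\cdot)]\le\gamma+r_k .$$

It remains to remove the auxiliary randomness. Write $T=T(W,\zeta_1)$ and $\ell'=\ell'(T,\zeta_2)$, where $\zeta=(\zeta_1,\zeta_2)$ is independent of $W$. Both $P[f_I(\bar x,\cdot)-\ell'(\bar x,\cdot)]$ and $\sigma_{R_k}(\ell')^2$ are nonnegative. By Markov's inequality, there is a value of $\zeta$ for which both conditional means are at most three times the unconditional means. Let $\ell_k$ be $\ell'$ with this value of $\zeta$. The first bound in (11) follows. So does the second, by (10) and $\mathbb E\sigma_{R_k}(\ell_k)^2\le3\,\mathbb E\sigma_{R_k}(\ell)^2$. □

**Lemma 4.2** *With $\Gamma$ as in (2),*
$$\sum_k\theta_kR_k\le Cm,\qquad\sum_k\sqrt{\theta_kR_k}\le C\sqrt m,\qquad\sum_k\sqrt{\theta_kR_kr_k}\le C\sqrt\Gamma .$$

*Proof* Because $R_{k+1}=2R_k$,
$$\sum_k(R_k/\mu)^ae^{-R_k/(8\mu)}\le C\qquad(\mu>0,\ \tfrac18\le a\le1).\tag{13}$$
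Taking $\mu=m$ gives the first two bounds.

For the third, omit the index $k$ and put $L:=\log(1+n/R)$. The inequality $\binom ab\le(ea/b)^b$ gives
$$R<s\big(1+\log(1+n/s)\big),\qquad R<n\big(1+\log(1+s/n)\big).$$
Suppose that $R\le2n$. By the first inequality, $w:=R/s$ satisfies $w\le1+\log(1+w)+L$. Hence $w\le3+2L\le CL$, and $(Rr)^2=Rw\le CRL$.

Suppose that $R>2n$. By the second inequality, $s\ge cne^{R/n}$. Hence $(Rr)^2\le Cne^{-R/(2n)}$, and here $n\le CRL$. In both cases,
$$(Rr)^2\le CRL\,e^{-R/(2n)}.$$

Let $\mu:=\min\{m,n\}$. Then
$$L\le\log(1+n/\mu)+\log(1+\mu/R)\le C\log(1+n/\mu)\big(1+\sqrt{\mu/R}\big).$$
Since $a\mapsto a\log(1+n/a)$ is increasing, $\mu\log(1+n/\mu)\le\Gamma^2$. Consequently,
$$\sqrt{\theta Rr}\le C\sqrt\Gamma\,\big((R/\mu)^{1/4}+(R/\mu)^{1/8}\big)e^{-R/(8\mu)},$$
and (13) completes the proof. □

### 4.3 Finite Approximations

Let $D_k$ be the minimum of $\mathbb E\|\varphi-\psi\|_P$ over all $L^2(P)$-valued functions $\psi$ of $W$ that take at most $e^{R_k}$ values. Since $W$ takes finitely many values, a minimizer $\psi_k$ exists, and $D_k=0$ for large $k$. Also $D_k\le1$.

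By the covering bound, $X$ has a partition into at most $e^{R_k}$ cells of diameter at most $\theta_k$. Let $Y_k$ be the cell containing $\bar x$. Define
$$Q_k:=\big(\chi,I,(\psi_j,Y_j,\ell_j)_{j\le k}\big),\qquad\varphi_k:=\mathbb E[\varphi\mid Q_k],\qquad x_k:=\mathbb E[\bar x\mid Q_k].$$
The variables $Q_k$ generate a filtration, and $Q_k$ takes at most $2\exp(4\sum_{j\le k}R_j)\le e^{8R_k}$ values. Because $Q_k$ determines $\psi_k$, $\chi$, $I$ and $Y_k$,
$$\mathbb E\|\varphi-\varphi_k\|_P\le2D_k,\qquad|\varphi-\varphi_k|\le\theta_k\ \text{ pointwise}.\tag{14}$$

**Lemma 4.3** $\ \sum_k\sqrt{R_k}\,D_k\le C\big(\sqrt\Gamma+\sqrt{m\gamma}\big)$.

*Proof* Fix $k$. We construct an approximation of $\varphi$ that is admissible for $D_{k+4}$. Put
$$A:=A_{\ell_k},\qquad h:=f_I(\bar x,\cdot)-\ell_k(\bar x,\cdot)\ge0,\qquad\rho:=h-\mathbb E[h\mid Q_k].$$
Then
$$\varphi-\varphi_k=\chi A(\bar x-x_k)+\chi\rho.\tag{15}$$
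Given $Q_k$, the function $f_I-\ell_k$ is fixed and 2-Lipschitz in $x$, so $|\rho|\le2\theta_k$. By (11), $\mathbb EP|\rho|\le2\,\mathbb EPh\le6(\gamma+r_k)$. Hence
$$\mathbb E\|\rho\|_P\le(\mathbb EP\rho^2)^{1/2}\le e_k:=\sqrt{12\,\theta_k(\gamma+r_k)}.$$

Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the span of the first $R_k$ left singular vectors of $A$, or onto the range of $A$ if its rank is smaller. We choose $\Pi$ as a function of $\ell_k$, and write $\Pi^\perp$ for the complementary projection. The operator norm of $\Pi^\perp A$ is at most $\sigma_{R_k}(\ell_k)$. Conditioning (15) on $Q_{k+10}$ gives
$$\varphi_{k+10}-\varphi_k=\chi A(x_{k+10}-x_k)+\chi\,\mathbb E[\rho\mid Q_{k+10}].$$
Put $a_k:=(\mathbb E\|x_{k+10}-x_k\|^2)^{1/2}$ and $b_k:=(\mathbb E\sigma_{R_k}(\ell_k)^2)^{1/2}$. By (14) and the Cauchy–Schwarz inequality,
$$\mathbb E\|\Pi^\perp(\varphi-\varphi_k)\|_P\le2D_{k+10}+a_kb_k+e_k.\tag{16}$$

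The remaining component $w:=\Pi(\varphi-\varphi_k)$ has norm at most 2 and lies in the range of $\Pi$, which has dimension at most $R_k$. In that space, take a $2^{-j}/32$-net of the ball of radius $2^{1-j}$ for each $j=0,\dots,R_k$, and add the origin. This gives a set, determined by $Q_k$, of at most $(R_k+2)129^{R_k}\le e^{8R_k}$ points. Its nearest point $\tilde w$ to $w$ satisfies
$$\|w-\tilde w\|_P\le\|w\|_P/32+2^{-R_k}.$$
The function $\varphi_k+\tilde w$ takes at most $e^{16R_k}=e^{R_{k+4}}$ values. From (14) and (16), we conclude that
$$D_{k+4}\le\tfrac1{16}D_k+2D_{k+10}+2^{-R_k}+a_kb_k+e_k .$$

Multiply by $\sqrt{R_{k+4}}=4\sqrt{R_k}=\frac18\sqrt{R_{k+10}}$ and sum over $k\ge0$. The finite number $\Sigma:=\sum_k\sqrt{R_k}D_k$ then satisfies
$$\Sigma\le\sum_{k<4}\sqrt{R_k}+\frac\Sigma4+\frac\Sigma4+4\sum_k\sqrt{R_k}\,\big(2^{-R_k}+a_kb_k+e_k\big).$$
The martingale $(x_k)$ stays in $\mathbb B$ and has orthogonal increments, so $\sum_ka_k^2\le10$. With (11), this gives $\sum_k\sqrt{R_k}\,a_kb_k\le\sqrt{60}$. Lemma 4.2 gives $\sum_k\sqrt{R_k}\,e_k\le C(\sqrt{m\gamma}+\sqrt\Gamma)$. The other two sums are at most $C\sqrt\Gamma$. Moving $\Sigma/2$ to the left proves the claim. □

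**Lemma 4.4** *Let $\psi$ be an $L^2(P)$-valued function of $W$ with at most $e^R$ values, where $R\ge1$, and suppose that $|\psi|\le b$. Then*
$$\mathbb E\,\nu(\psi)\le\sqrt{8R/N}\;\mathbb E\|\psi\|_P+4bR/N+be^{-R}/\sqrt N .$$

*Proof* Fix a possible value $\psi^\circ$ of $\psi$. By Bernstein's inequality, the variable
$$\big(\nu(\psi^\circ)-\|\psi^\circ\|_P\sqrt{8R/N}-4bR/N\big)_+$$
is nonzero with probability at most $e^{-4R}$. Its second moment is at most $b^2/N$, so its mean is at most $be^{-2R}/\sqrt N$. Summing over the values $\psi^\circ$ proves the lemma. □

These lemmas give the main estimate of the section.

**Theorem 4.1** *Under Assumption 2.1, for all $m,n,N\ge1$,*
$$\mathbb EZ\le C\Big(\sqrt{\frac\Gamma N}+\frac mN\Big).$$

*Proof* Since $Z\le2$, we may assume $N\ge R_0$. By (14),
$$\varphi=\varphi_0+\sum_{k\ge0}(\varphi_{k+1}-\varphi_k),$$
with finitely many nonzero terms. Lemma 4.4 gives $\mathbb E\nu(\varphi_0)\le C\sqrt{R_0/N}$. The increment $\varphi_{k+1}-\varphi_k=\mathbb E[\varphi-\varphi_k\mid Q_{k+1}]$ takes at most $e^{16R_k}$ values. By (14), it is bounded by $\theta_k$ and has mean norm at most $2D_k$. Lemmas 4.2–4.4 therefore give
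$$\mathbb E\nu(\varphi)\le\frac C{\sqrt N}\Big(\sqrt{R_0}+\sum_k\sqrt{R_k}D_k\Big)+\frac CN\sum_k\theta_kR_k\le C\Big(\sqrt{\frac\Gamma N}+\sqrt{\frac{m\gamma}N}+\frac mN\Big).$$
Insert this into (9) and use $C\sqrt{m\gamma/N}\le\gamma/32+8C^2m/N$. □

## 5 Exponential Convergence

We can now state the main upper bound.

**Theorem 5.1** *There is an absolute constant $C$ such that the following holds under Assumption 2.1, for all $m,n\ge1$ and $\epsilon>0$.*

(i) *Let $N\ge C(m/\epsilon+\Gamma/\epsilon^2)$. With probability at least $1-\exp(-2^{-15}N\epsilon^2)$, property* (P1) *holds for all $t\ge0$ and all $u$. On the same event, for all $\lambda\in\Lambda$, every $\epsilon$-optimal point of $\langle\lambda,\hat f^N\rangle$ is $2\epsilon$-optimal for $\langle\lambda,F\rangle$.*

(ii) *Let $t_0\ge0$ and*
$$N\ge C\Big(\frac m\epsilon+\frac m{(t_0+\epsilon)^2}+\frac\Gamma{\epsilon^2}\Big).$$
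*With probability at least $1-2\exp(-2^{-15}N\epsilon^2)$, properties* (P1) *and* (P2) *hold simultaneously for all $t\ge t_0$ and all $u\in\mathbb R^n$.*

*Proof* Replacing one observation changes each of $Z$ and $\eta$ by at most $2/N$. Hence each exceeds its mean by more than $\epsilon/128$ with probability at most $\exp(-2^{-15}N\epsilon^2)$.

Part (i). For $C$ large enough, Theorem 4.1 gives $\mathbb EZ\le\epsilon/64$. Thus $Z\le\epsilon/32$ with the stated probability. The claims follow from Theorem 3.1(i) and Lemma 3.1(i).

Part (ii). By (5), we may also assume $\mathbb E\eta\le(t_0+\epsilon)/128$. With the stated probability, $Z\le\epsilon/32$ and $\eta\le(t_0+\epsilon)/64$. Let $t\ge t_0$, and let $x$ be $\epsilon$-optimal for (4). If $t\le\epsilon$, then by Theorem 3.1(ii) its excess in (3) is at most $\epsilon+2\eta<2\epsilon$. If $t>\epsilon$, then $\eta/t\le1/32$, and (8) bounds that excess by
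$$\epsilon+\frac\epsilon{32}+2\Big(\frac6{32}+\frac4{32}+\frac2{32}\Big)\epsilon<2\epsilon.\qquad\square$$

For $n=1$, part (i) gives the sample size $O(m/\epsilon+\epsilon^{-2}\log(2/\delta))$. This removes the factor $\log(1/\epsilon)$ from [7, Theorem 1].

## 6 Worst-Case Examples

We now show that each term in Theorem 5.1(ii) is needed. Throughout this section, fix $m\ge1$, $n\ge2$, $t\ge0$, $0<\epsilon\le10^{-4}$ and $0<\delta\le10^{-2}$. Suppose that $N$ is a sample size at which (P2) fails with probability at most $\delta$, for every problem satisfying Assumption 2.1 and every reference point below the values of $f$. We derive lower bounds on $N$.

### 6.1 Building Blocks

In each example, $\xi=(\xi_v)_{v\in V}$ has independent Bernoulli($q$) coordinates, and $\bar\xi_v$ denotes the sample mean of $\xi_v$.

**Lemma 6.1** *Let $0<a\le q\le1/2$. If $\mathrm{Prob}\{\min_v\bar\xi_v\le q-a\}\le\delta$, then $N\ge c\,qa^{-2}\log(|V|/\delta)$.*

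*Proof* A binomial variable with $N$ trials and success probability below $1-1/N$ is at most its mean with probability greater than $1/4$ [14, Corollary 3]. Hence the event $E:=\{\bar\xi_v\le q-a\}$ has probability at least $1/4$ when $q$ is replaced by $q-a$; for $N=1$ this is immediate. The Cauchy–Schwarz inequality for the likelihood ratio gives
$$\tfrac1{16}\le\mathrm{Prob}(E)\Big(1+\frac{a^2}{q(1-q)}\Big)^N\le\mathrm{Prob}(E)\,e^{2Na^2/q}.$$
By independence, $\delta\ge\frac12\min\{1,|V|\,\mathrm{Prob}(E)\}$. Therefore $2Na^2/q\ge\log(|V|/(32\delta))$. The claim follows because $|V|/\delta\ge100$. □

**Lemma 6.2** *Let $\beta:=1/1280$, and let $d,s$ be positive integers with $ds\le m$. There are unit vectors $w_1,\dots,w_{s2^d}\in\mathbb R^m$ and a set $V$ of at least $e^{ds/4}$ unit vectors such that*

(i) *each $v\in V$ equals $s^{-1/2}\sum_{i\in\mathcal I(v)}w_i$, where the $w_i$ with $i\in\mathcal I(v)$ are $s$ orthonormal vectors;*

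(ii) *the caps $\{x\in\mathbb B:\langle v,x\rangle>1-\beta\}$, $v\in V$, are pairwise disjoint.*

*Proof* There are $2^d$ unit vectors in $\mathbb R^d$ at mutual distance at least $1/4$. This is clear for $d=1$. For $d\ge2$, a maximal $1/4$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least $4^{d-1}\ge2^d$ points, and we lift these to a hemisphere. Place a copy of the $2^d$ vectors in each of $s$ orthogonal coordinate blocks. This defines the $w_i$.

A word of length $s$ over $2^d$ letters selects one vector from each block, and so defines a vector as in (i). At most $\binom s{\lfloor s/10\rfloor}2^{ds/10}\le2^{0.6ds}$ words lie within Hamming distance $s/10$ of a given word. A greedy choice thus gives at least $2^{0.4ds}\ge e^{ds/4}$ words at mutual distance greater than $s/10$. Their vectors satisfy $\|v-v'\|^2>1/160$. A point $x$ in the cap of $v$ satisfies $\|x-v\|^2<2\beta=1/640$, which proves (ii). □

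Following Feldman's construction [6], we use the convex 1-Lipschitz function
$$H(x,\xi):=\max_{v\in V}\xi_v\,(\langle v,x\rangle-1+\beta)_+,\qquad x\in\mathbb B.$$
It takes values in $[0,\beta]$. By Lemma 6.2(ii), $H(zv,\xi)=\xi_v(z-1+\beta)_+$ for $v\in V$ and $0\le z\le1$.

We also need to select subsets of the objectives. For a nonempty $\mathcal I\subseteq\{1,\dots,n\}$, take $\omega_i=1$ on $\mathcal I$ and $\omega_i=1/2$ elsewhere. Let $u=-U\mathbf 1$. As $U\to\infty$,
$$\Phi(y)-U-p(y_{\mathcal I},t)\to0$$
uniformly in $y\in[-1,1]^n$ and in $\mathcal I$. Fix $U>1$ so that this difference is at most $\epsilon/4$ in absolute value. For this reference point we obtain the following criterion.

**(F)** Property (P2) fails if, for some $\mathcal I$, a minimizer of $p(\hat f^N_{\mathcal I}(\cdot),t)$ has excess at least $3\epsilon$ for $p(F_{\mathcal I}(\cdot),t)$.

### 6.2 Confidence and Dimension

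Let $X=[0,1]\times\{0\}^{m-1}$, $V=\{1,\dots,n\}$, $q=1/2$ and $f_i(x,\xi)=(\xi_i-\frac12+3\epsilon)x_1$. If $\bar\xi_i\le\frac12-3\epsilon$, then $x_1=1$ minimizes $\hat f_i^N$ and has excess $3\epsilon$ for $F_i$. Criterion (F) with $\mathcal I=\{i\}$ and Lemma 6.1 give
$$N\ge c\log(n/\delta)/\epsilon^2.\tag{17}$$

In all remaining examples, $X=\mathbb B$. Apply Lemma 6.2 with $d=1$ and $s=m$. Let every $f_i$ equal $H$, and let $q=3\epsilon/\beta\le1/2$. If $\bar\xi_v=0$, then $v$ minimizes each sampled objective and has true excess $3\epsilon$. Criterion (F) and Lemma 6.1 with $a=q$ recover Feldman's bound
$$N\ge cm/\epsilon.\tag{18}$$

### 6.3 The Smoothing Parameter

We claim that
$$N\ge cm/(t+\epsilon)^2.\tag{19}$$
Put $\varrho:=3\epsilon+2t$. If $\varrho>\beta/2$, then $t+\epsilon>\beta/6$ and (19) follows from (18). So assume $\varrho\le\beta/2$.

Let $\psi(z):=p((0,z),t)\ge0$, and define $z_0$ by $\psi(z_0)=4\epsilon$. Then
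$$\psi(z_0-\varrho)\le\epsilon.\tag{20}$$
This is clear for $t=0$. For $t>0$, it follows from
$$e^{z_0/t}=e^{4\epsilon/t}-1\le4e^{3\epsilon/t}(e^{\epsilon/t}-1)\le e^{\varrho/t}(e^{\epsilon/t}-1).$$

Keep $d=1$ and $s=m$. Take $q=1/2$, $f_1=0$, $f_2=\dots=f_n=H$ and $\omega=\mathbf 1$. Let
$$u_1=-U',\qquad u_i=-U'+\beta/2-z_0+t\log(n-1)\quad(i\ge2),$$
where $U'$ is so large that $u$ lies below the values of $f$. After subtracting the constant $U'$, the objective of (3) is $\psi(z_0-\beta/2+F_2(x))$. The objective of (4) has the same form, with $\hat f_2^N$ in place of $F_2$.

The true objective equals $4\epsilon$ at each $v\in V$. By (20), it is at most $\epsilon$ at the origin. So each $v$ has true excess at least $3\epsilon$. If $\bar\xi_v\le\frac12-\varrho/\beta$, then the sampled objective at $v$ is at most $\epsilon$, again by (20). That objective is nonnegative, so $v$ is $\epsilon$-optimal for (4), and (P2) fails. Lemma 6.1 with $a=\varrho/\beta$ proves (19).

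### 6.4 The Number of Objectives

Let $d,s$ be positive integers with $ds\le m$ and $s2^d\le n$. We first show that
$$N\ge c\,d\sqrt s/\epsilon^2.\tag{21}$$
Put $r:=1/(4\sqrt s)$. If $6\epsilon/\beta>r$, then $d\sqrt s/\epsilon^2\le Cds/\epsilon\le Cm/\epsilon$, and (18) applies. Otherwise let $q:=r+6\epsilon/\beta\le1/2$. With the vectors of Lemma 6.2, define
$$f_i(x,\xi):=\tfrac12H(x,\xi)-\tfrac18\langle w_i,x\rangle\qquad(i\le s2^d),$$
and set the other objectives to zero.

Suppose that $\bar\xi_v\le r$. By Jensen's inequality, $p(y_{\mathcal I(v)},t)-t\log s$ is at least the mean of the coordinates of $y_{\mathcal I(v)}$, with equality when they coincide. Hence, for $x\in\mathbb B$,
$$p\big(\hat f^N_{\mathcal I(v)}(x),t\big)-t\log s\ge\tfrac12\big[\bar\xi_v(\langle v,x\rangle-1+\beta)_+-r\langle v,x\rangle\big]\ge\tfrac12(\bar\xi_v\beta-r).$$
The objectives indexed by $\mathcal I(v)$ coincide on the segment from $0$ to $v$. Thus equality holds at $x=v$, and $v$ is a minimizer. The true scalarized value at $v$ exceeds that at $(1-\beta)v$ by $\frac12\beta(q-r)=3\epsilon$. Criterion (F) and Lemma 6.1 with $a=6\epsilon/\beta$ give $N\ge c\,rds/\epsilon^2$, which is (21).

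We now choose $d$ and $s$. Put $L:=\log(1+n/m)$.

- If $n<2m$, take $d=1$ and $s=\lfloor n/2\rfloor$. Then $d^2s\ge n/3\ge mL/3$.
- If $n\ge2m$, let $d=\lfloor\log_2(n/m)\rfloor$, so that $L\le2d$. If $d\le m$, take $s=\lfloor m/d\rfloor$. Then $s2^d\le n$ and $d^2s\ge mL/4$. If $d>m$, then $\sqrt{mL}\le C\log n$, and we use (17) instead of (21).

In all cases,
$$N\ge c\sqrt{m\log(1+n/m)}\,/\epsilon^2.\tag{22}$$

### 6.5 The Sample Complexity

**Theorem 6.1** *There are absolute constants $c,C>0$ with the following property. Let $m\ge1$, $n\ge2$, $t\ge0$, $0<\epsilon\le10^{-4}$ and $0<\delta\le10^{-2}$, and put*
$$M:=\frac m\epsilon+\frac m{(t+\epsilon)^2}+\frac{\sqrt{m\log(1+n/m)}+\log(n/\delta)}{\epsilon^2}.$$
*Then the sample complexity of the problems satisfying Assumption 2.1 obeys*
$$cM\le N^*(m,n,t,\epsilon,\delta)\le CM.$$
*The lower bound remains valid if only* (P2) *is required and $u$ must lie below all values of $f$.*

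*Proof* The upper bound follows from Theorem 5.1(ii) with $t_0=t$. The lower bound follows by averaging (17), (18), (19) and (22). □

**Remark 6.1** Convexity cannot be dropped. Take $d=1$, $s=m$ and $q=1/2$, and let every objective equal
$$\sum_{v\in V}\big(\xi_v-\tfrac12+3\epsilon/\beta\big)(\langle v,x\rangle-1+\beta)_+ .$$
Since the caps are disjoint, this function is 1-Lipschitz and bounded by one on $\mathbb B$. If $\min_v\bar\xi_v\le\frac12-3\epsilon/\beta$, then a vector $v$ attaining this minimum minimizes the sample average and has true excess $3\epsilon$. Criterion (F) and Lemma 6.1 give $N\ge cm/\epsilon^2$. Together with (17), this shows that (1) is sharp for every $t$ when nonconvex objectives are allowed.

## 7 Concluding Remarks

For convex, bounded, Lipschitz objectives, we have determined up to absolute constants how many samples the scheme of Fliege and Xu needs in the worst case. For $t\le\epsilon$, the bound from uniform convergence is optimal. For $\epsilon\le t\le\sqrt\epsilon$, its term $m/\epsilon^2$ is replaced by $m/t^2$ and the term in $\Gamma$. Beyond $t=\sqrt\epsilon$, further smoothing does not change the order. In [1, Theorem 3.1] it is observed that convex problems do not require a small $t$ to reach their properly efficient points. Our results add a statistical reason to keep $t$ large.

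Accuracy here is always measured in the scalarization with the same $t$. A user who wants the max-norm optimum for a prescribed weight must also allow for the smoothing bias, which is at most $t\log n$. The lower bounds concern all $\epsilon$-optimal SAA solutions. They do not exclude better rates for regularized methods or, when $t>0$, for exact minimizers. The sharp rates for those, and for the unbounded random Lipschitz moduli admitted in [1], are not settled here.
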